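# Testing for Concise Algebraic Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that tensor rank is testable with a number of queries that depends only on the rank and the accuracy. Given black-box access to $f:\Omega^n\to\mathbb F$, our algorithm makes $\mathrm{poly}(s/\epsilon)$ non-adaptive queries and decides whether $f$ is a sum of $s$ products of univariate functions or is $\epsilon$-far from every such sum. The bound does not depend on $n$, on the finite set $\Omega$, or on the field $\mathbb F$.

We also give a one-sided tester for $s$-sparse polynomials of unrestricted degree over any finite field. It makes $\mathrm{poly}(s/\epsilon)$ queries and performs $n\cdot\mathrm{poly}(s/\epsilon)$ field operations. The tester of Diakonikolas *et al.* [13] for this class makes $\tilde O((s|\mathbb F|)^4/\epsilon^2)$ queries and runs in exponential time. Whether time polynomial in $s$, $1/\epsilon$ and $|\mathbb F|$ is possible was asked in [14].

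Neither class is approximated by juntas of size $\mathrm{poly}(s/\epsilon)$, so testing by implicit learning cannot give these bounds. We instead use the black box to simulate the summands of a representation, and test those summands.

## 1. Introduction

A black box holds an $n$-dimensional array of field elements that is far too large to read. How many entries must be inspected to tell whether the array has a short algebraic description? The most basic such description is a sum of a few products,

$$f(x)=\sum_{j=1}^{s}\ \prod_{i=1}^n\phi_{j,i}(x_i).\tag{1}$$

If the univariate functions $\phi_{j,i}$ are arbitrary, (1) says that $f$ has *tensor rank* at most $s$. If they are scalar multiples of powers, it says that $f$ is an *$s$-sparse polynomial*. We show that both properties can be tested at a cost that is independent of the size of the array and of the field.

**Previous work on testing representations.** Diakonikolas *et al.* [13] introduced *testing by implicit learning*, building on the junta test of Fischer *et al.* [17]. Their method applies to classes whose members are close to juntas in the class. It was made more efficient by Chakraborty *et al.* [12] and Bshouty [9], and adapted to Fourier-sparse Boolean functions by Gopalan *et al.* [19].

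For algebraic representations, approximation by juntas is a real restriction. The $\pm1$-valued parity function has rank one and is far from every junta. The monomial $x_1\cdots x_n$ with $n=|\mathbb F|$ is far from every function of fewer variables. This is why the tester of [13] for sparse polynomials pays a power of $|\mathbb F|$, which is exponential in the length of a field element.

Over $\mathbb F_2$, Diakonikolas, Lee, Matulef, Servedio and Wan [14] obtained a polynomial-time tester for sparse polynomials, later improved in [9, 10, 11]. They asked whether general finite fields admit a tester with time and query complexity polynomial in $s$, $1/\epsilon$ and $|\mathbb F|$. Over the reals, Arora *et al.* [1] test sparse polynomials of bounded degree, at a cost that depends on the degree.

For tensor rank, two boundary cases are understood. The case $n=2$ is matrix rank testing [22, 2]. The case $s=1$ is essentially direct sum testing [15, 8]. In the exact setting, Draisma and Kuttler [16] showed that bounded border rank is defined by equations whose degree does not depend on $n$. We know of no earlier tester for tensor rank $s\ge2$ whose query complexity is independent of $n$.

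**Our results.** Our main result, Theorem 9, is that tensor rank at most $s$ can be tested with $\mathrm{poly}(s/\epsilon)$ non-adaptive queries. This holds over every field and under every product distribution. Polynomial dependence on $s/\epsilon$ is necessary for non-adaptive testers already when $n=2$ [2]. Our polynomial has a large degree, which we have not tried to reduce. Polynomial running time cannot be expected, because tensor rank is NP-hard for $n=3$ [20] and one may take $\epsilon<|\Omega|^{-3}$.

Our second result, Theorem 10, is a polynomial-time tester for sparse polynomials over every finite field. It answers the question of [14], and its query complexity has no dependence on $|\mathbb F|$ at all.

| Class of functions | Number of queries | Reference |
|---|---|---|
| matrices of rank $\le s$ | $\tilde O(s^2/\epsilon)$ | [2] |
| direct sums, any $n$ | $O(1/\epsilon)$ | [15, 8] |
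| tensors of rank $\le s$, any $n,\Omega,\mathbb F$ | $\mathrm{poly}(s/\epsilon)$ | Theorem 9 |
| $s$-sparse polynomials over $\mathbb F_2$ | $\tilde O(s^2/\epsilon)$, polynomial time | [9] |
| $s$-sparse polynomials over $\mathbb F_q$ | $\tilde O((sq)^4/\epsilon^2)$, exponential time | [13] |
| $s$-sparse polynomials over $\mathbb F_q$ | $O(s^{13}/\epsilon^6)$, polynomial time | Theorem 10 |

*Table 1. Selected results on testing algebraic representations.*

**Our techniques.** As in [17, 13], we partition the variables randomly into blocks. We then show that if $f$ has low rank, the summands of some approximate decomposition of $f$ can be evaluated from a few queries to $f$ and a short list of field elements, which we call *advice*. The tester looks for advice under which the simulated summands add up to $f$ and pass a rank-one test. There may be infinitely many choices of advice, but they produce few zero-patterns, so one sample serves for all of them.

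Most of the work is in proving that good advice exists. We group similar summands into clusters, as is done in the reconstruction of depth-three circuits [21, 6]. The main new tool is a *robust splitting lemma*: if a linear combination of the summands almost always vanishes, then so does its part in each cluster. Exact statements of this kind are known (see [23]), but eliminating summands one at a time would lose a factor exponential in $s$. We obtain a polynomial loss from a potential function on subspaces.

Within a cluster the decomposition need not be unique. There we recompute the factors one block at a time, in the manner of the partition testers of Goldreich, Goldwasser and Ron [18]. We then prove that the new factors remain close to products.

For sparse polynomials we grow a Hankel matrix, a device from sparse interpolation [5] and from learning multiplicity automata [3]. When its rank stops growing, it yields an approximate matrix representation of the multiplicative monoid $\mathbb F^n$. We show that this representation is close to a direct sum of monomials. The tester never finds the exponents, and so never takes a discrete logarithm.

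## 2. Preliminaries

The domain is a product $\Omega_1\times\dots\times\Omega_n$ of finite sets with a product probability measure, for example the uniform one. Random points are drawn from this measure. Two functions are *$\epsilon$-close* if they differ with probability at most $\epsilon$, and *$\epsilon$-far* otherwise. A query returns an element of the field $\mathbb F$.

For $A\subseteq[n]$, the point $x_A\sqcup y_{\bar A}$ agrees with $x$ on $A$ and with $y$ elsewhere. A *product function* has the form $\prod_i p_i(x_i)$; the zero function is one. A function has *rank at most $s$* if it is a sum of $s$ product functions.

We use four known facts.

**Fact 1** ([25]). *Over any field, $M$ polynomials of degree at most $\Delta$ in $D$ variables have at most $\binom{M\Delta+D}{D}\le(M\Delta+1)^D$ zero-patterns. (A zero-pattern records which of the polynomials vanish at a given point.)*

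**Fact 2** ([26]). *Suppose a family of events has at most $\Pi(N)$ distinct traces on any $N$ points. Given $N$ independent samples, the probability that the frequency of some event in the family differs from its probability by more than $\gamma$ is at most $4\Pi(2N)e^{-\gamma^2N/8}$.*

**Fact 3** ([4]). *Let $M$ be a map between two finite groups. If $\Pr_{w,w'}[M(ww')\ne M(w)M(w')]\le\delta<2/9$, then $M$ is $\delta$-close to a homomorphism.*

**Fact 4** (from the Efron–Stein decomposition; see [24, Chapter 8]). *Let $S$ have measure $\alpha$ in a product space. Put $\ell_i(a)=\Pr[x\in S\mid x_i=a]-\alpha$ and $\omega=\sum_i\mathbb E[\ell_i^2]$. Obtain $x'$ from $x$ by resampling each coordinate independently with probability $1/2$. Then $\omega\le\alpha-\alpha^2$, and*

$$\Pr[x,x'\in S]\le\alpha^2+\frac{\omega}{2}+\frac{\alpha-\alpha^2-\omega}{4}.$$

## 3. The rank test and an overview of its analysis

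### 3.1. The product test.

Our basic subroutine is the multiplicative form of a direct sum test.

**Product test:** Given $g$, choose independent random points $x,y$ and a uniformly random $A\subseteq[n]$. Put $x'=x_A\sqcup y_{\bar A}$ and $y'=y_A\sqcup x_{\bar A}$. Accept if $g(x)g(y)=g(x')g(y')$.

Product functions always pass.

**Lemma 5.** *Suppose the product test rejects $g$ with probability at most $\eta$, and let $\mu=\Pr[g\neq0]$. If $\mu>0$ and $\eta\le\mu^3/2200$, then $g$ is $(20\eta/\mu)$-close to a product function. In every case $g$ is $14\eta^{1/3}$-close to a product function.*

Tests of this kind are analyzed in [15, 8], and we do not claim the case $s=1$ as new. Appendix A proves the form we need, which allows zero values and arbitrary product measures.

### 3.2. Seeds, advice and candidates.

We first fix a canonical way to solve an inconsistent linear system.

**Definition 6.** *Let $Q\in\mathbb F^{m\times s}$ and $t\in\mathbb F^m$. Among the largest sets $I$ of rows for which $Q_Iy=t_I$ is solvable, take the lexicographically first. Call a column of $Q_I$ a* pivot *if it is not in the span of the earlier columns. Then $\mathrm{Dec}(Q,t)\in\mathbb F^s$ is the unique solution supported on the pivots.*

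Thus $\mathrm{Dec}(Q,t)$ violates as few equations as possible. It is also *homogeneous*: $\mathrm{Dec}(Q,\lambda t)=\lambda\,\mathrm{Dec}(Q,t)$ for all $\lambda\in\mathbb F$.

**Definition 7.** *Let $T$ be a positive integer, $k=T^{16}$ and $m=T^{44}$. A* seed *consists of a partition of $[n]$ into blocks $B_1,\dots,B_k$, with each coordinate placed independently and uniformly, and of independent random points $u^1,\dots,u^m$. The* view *of $x$ in block $b$ is*

$$D_b(x)=\big(f(x_{B_b}\sqcup u^l_{\bar B_b})\big)_{l\le m}\in\mathbb F^m .$$

Advice *is a list of matrices $P_{j,b}\in\mathbb F^{m\times m}$ and $Q_{j,b}\in\mathbb F^{m\times s}$, for $j\le s$ and $b\le k$. It defines the* candidates

$$h_j(x)=\prod_{b=1}^k\mathrm{Dec}\big(Q_{j,b},\,P_{j,b}D_b(x)\big)_j\qquad(j\le s).$$

The $km$ queries that give the views of $x$ determine $h_1(x),\dots,h_s(x)$ for every choice of advice.

### 3.3. The testing algorithm.

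> **Test-Rank** (input is $s$, $\epsilon$ and black-box access to $f$)
>
> 1. Set $\eta=(\epsilon/(15s))^3$ and $T=\max(T_0,\lceil48s/\eta\rceil)$, where $T_0$ is a large absolute constant. Draw a seed.
> 2. Draw $N=\mathrm{poly}(T)$ independent triples $(x,y,A)$ as in the product test. For each, query $f(x)$ and the views of $x,y,x',y'$.
> 3. Say that a choice of advice *fails* on a triple if $f(x)\neq\sum_jh_j(x)$, or if $h_j(x)h_j(y)\ne h_j(x')h_j(y')$ for some $j$.
> 4. Accept if and only if some choice of advice fails on at most $\eta N/2$ triples.

*Figure 1. The algorithm Test-Rank.*

### 3.4. Sketch of the analysis.

**Soundness.** By Facts 1 and 2, the sample estimates the failure probability of every choice of advice simultaneously. If some advice rarely fails, its candidates are close to product functions by Lemma 5, and their sum is close to $f$.

**Completeness.** This rests on the following decomposition theorem, proved in Appendices B and C.

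**Theorem 8.** *Let $f$ have rank at most $s$, and let $T\ge\max(s,T_0)$. With probability at least $1-6/T$ over the seed, there is advice for which each $h_j$ is $(2/T)$-close to a product function and $\sum_jh_j$ is $(4/T)$-close to $f$.*

The matrices $P_{j,b}$ extract from the view the contribution of one cluster of summands; the splitting lemma shows that this is possible. The matrices $Q_{j,b}$ turn that contribution into factors for block $b$. On a typical input, the summands of a cluster are proportional at all but a few coordinates, and those coordinates fall into different blocks. Homogeneity of $\mathrm{Dec}$ then forces the candidates to be close to products.

### 3.5. The main theorem.

**Theorem 9.** *For every field $\mathbb F$, every finite product probability space, every $s\ge1$ and every $\epsilon\in(0,1)$, Test-Rank makes $\mathrm{poly}(s/\epsilon)$ non-adaptive queries, where the polynomial is absolute. Moreover:*

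- *if $f$ has rank at most $s$, it accepts with probability at least $2/3$;*
- *if $f$ is $\epsilon$-far from every function of rank at most $s$, it rejects with probability at least $2/3$.*

The proof is in Appendix D.

## 4. Testing sparse polynomials in polynomial time

Now let $|\mathbb F|=q$ and give $\mathbb F^n$ the uniform measure. We multiply points coordinatewise and write $\mathbf 1$ for the all-ones point. For $U\subseteq\mathbb F^n$, let

$$\mathcal H(U)=(f(ab))_{a,b\in U}.$$

A monomial $p$ satisfies $p(ab)=p(a)p(b)$. Hence $\mathcal H(U)$ has rank at most $s$ whenever $f$ is $s$-sparse.

Below, $w$ and $w'$ are uniform in $(\mathbb F^*)^n$. The points $z,z'\in\{0,1\}^n$ have independent coordinates, each equal to $0$ with probability $1/q$. Thus $zw$ is uniform in $\mathbb F^n$.

> **Test-Sparse** (input is $s$, $\epsilon$ and black-box access to $f$)
>
> 1. Set $\eta=c\,\epsilon^6/s^{10}$, where $c$ is a small absolute constant, and $U=\{\mathbf 1\}$.
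> 2. Repeat $\lceil3(s+1)/\eta\rceil$ times:
>    - (a) Draw $z,z',w,w'$ independently and let $X=\{\mathbf 1,z,z',w,w',w^{-1},zw\}$.
>    - (b) Query $\mathcal H(UX)$, where $UX=\{ux:u\in U,\ x\in X\}$. If its rank exceeds $s$, reject.
>    - (c) If its rank exceeds that of $\mathcal H(U)$, add at most two elements of $UX$ to $U$ so that the rank of $\mathcal H(U)$ increases.
> 3. Accept.

*Figure 2. The algorithm Test-Sparse.*

**Theorem 10.** *Over every finite field, Test-Sparse makes $O(s^{13}/\epsilon^6)$ queries and performs $n\cdot\mathrm{poly}(s/\epsilon)$ field operations. It always accepts an $s$-sparse polynomial. If $f$ is $\epsilon$-far from every $s$-sparse polynomial, it rejects with probability at least $2/3$.*

The proof is in Appendix E. The group $(\mathbb F^*)^n$ has negligible measure when $n\gg q$, so homomorphism testing on that group is not enough. Lemma 5 handles the zero coordinates.

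## 5. Conclusion

Sums of $s$ products can be tested with $\mathrm{poly}(s/\epsilon)$ queries even when every variable matters and the field is arbitrarily large. Three questions remain open. What are the correct exponents in Theorems 9 and 10? Does Theorem 9 hold with one-sided error? Can the distance to rank $s$ be estimated with a number of queries independent of $n$?

## A. Analysis of the product test

We first treat functions that are already fairly close to a product, and then use induction. A similar division appears in [7].

**Lemma 11.** *Let $\mu=\Pr[g\ne0]>0$, and let $\delta$ be the distance from $g$ to the nearest product function. If $\delta\le\mu/100$, the product test rejects $g$ with probability at least $\delta\mu/10$.*

*Proof.* Let $p=\prod_ip_i$ be a nearest product function, let $e=g-p$, and let $E$ be the support of $e$. The support of $p$ is a box $R=\prod_iR_i$ of measure $\rho\ge0.99\mu$. Hence $\delta\le\rho/99$.

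Write $p_{-i}=\prod_{i'\ne i}p_{i'}$. The *fiber* $(i,a)$ is the set of points with $x_i=a$ and $p_{-i}(x)\neq0$. Adding $t$ to $p_i(a)$ changes $p$ only on this fiber, where the new function agrees with $g$ exactly when $e/p_{-i}=t$. Since $p$ is nearest, we have:

$(\ast)$ On each fiber, $e/p_{-i}$ takes any given nonzero value with conditional probability at most $1/2$.

The event $\{x\in E,\ y\in R\}$ has probability $\delta\rho$. Remove from it the events $\{x,y\in E\}$ and $\{x',y'\in E\}$, each of probability $\delta^2$. In what remains, $y\notin E$ and at least one of $x',y'$ is outside $E$. If $y'\notin E$ and the test accepts, subtracting $p(x)p(y)=p(x')p(y')$ gives

$$e(x)p(y)=e(x')p(y')\ne0.\tag{2}$$

The case $x'\notin E$ is symmetric. So the test rejects with probability at least $\delta\rho-2\delta^2-2\Pr[(2)]$.

To bound $\Pr[(2)]$, condition on $y\in R$ and let $O=\{i:x_i\notin R_i\}$. Equation (2) requires $x\in E$ and $y'\in R$, and hence $O\subseteq A$. In each of three cases we bound the probability of (2) given that $x$ lies in the corresponding part of $E$.

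*Case $|O|\ge2$.* The probability that $O\subseteq A$ is at most $1/4$.

*Case $O=\{i\}$.* We have $i\in A$ with probability $1/2$. Given this, $x'$ is obtained from $x$ by resampling within its fiber as in Fact 4. Equation (2) says that $e/p_{-i}$ has the same nonzero value at $x$ and $x'$. By $(\ast)$ each such level set has conditional measure $\alpha\le1/2$. It therefore contains both points with probability at most $(\alpha+\alpha^2)/2\le3\alpha/4$. The bound in this case is $3/8$.

*Case $O=\emptyset$.* We work in the product space $R$. Equation (2) says that $x$ and $x'$ lie in the same nonzero level set $S$ of $e/p$. Such a set has measure $\alpha\le1/99$. In the notation of Fact 4, $(\ast)$ gives $|\ell_i|\le1/2$. So $\ell=\sum_i\ell_i(x_i)$ satisfies $\mathbb E[\ell^4]\le\omega/4+3\omega^2$. By Hölder's inequality,

$$\omega^4=\mathbb E[\mathbf 1_S\,\ell]^4\le\alpha^3\omega\,(1/4+3\alpha),$$

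and thus $\omega\le2\alpha/3$. By Fact 4, $\Pr[x,x'\in S]\le\alpha^2+(\alpha+\omega)/4\le0.43\alpha$. The bound in this case is $0.43$.

Therefore $\Pr[(2)]\le0.43\,\delta\rho$. The test rejects with probability at least $0.14\,\delta\rho-2\delta^2\ge\delta\mu/10$. ∎

*Proof of Lemma 5.* Let $\eta(A)$ be the rejection probability for a fixed set $A$. Swapping the coordinates in $A$ preserves the distribution of $(x,y)$, and swaps compose by symmetric difference. Hence $\eta(A)\le\eta(A')+\eta(A\triangle A')$. Averaging over $A'$ gives $\eta(A)\le2\eta$ for *every* $A$.

Assume $\mu>0$ and $\eta\le\mu^3/2200$. Let $\delta_t$ be the distance from $g$ to the nearest product function when $x_t,\dots,x_n$ are merged into one variable. We show by induction that $\delta_t\le20\eta/\mu$. Clearly $\delta_1=0$.

Let $p$ attain $\delta_t$, let $A=[t]$, and draw $y$ conditioned on $g(y)\ne0$. Then

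$$g(x)=p(x_A\sqcup y_{\bar A})\,g(y_A\sqcup x_{\bar A})/g(y)$$

except with probability $(\delta_t+2\eta)/\mu$. For fixed $y$, the right side is a product function once $x_{t+1},\dots,x_n$ are merged. So $\delta_{t+1}\le22\eta/\mu^2\le\mu/100$. On the merged domain the product test rejects with probability at most $2\eta$. Lemma 11 now gives $\delta_{t+1}\le20\eta/\mu$.

Taking $t=n$ proves the first assertion, and in this case $20\eta/\mu\le14\eta^{1/3}$. Otherwise $\mu\le14\eta^{1/3}$, and $g$ is that close to the zero function. ∎

## B. The robust splitting lemma

Let $\phi_j=\prod_i\phi_{j,i}$, for $j\le s$, be product functions. For $L\subseteq[n]$ write

$$\Phi_L(x)=\Big(\prod_{i\in L}\phi_{j,i}(x_i)\Big)_{j\le s}\in\mathbb F^s,\qquad\Phi_i(a)=(\phi_{j,i}(a))_{j\le s}.$$

A pair $a,a'\in\Omega_i$ *separates* $j$ from $j'$ if neither $\Phi_i(a)$ nor $\Phi_i(a')$ has a zero entry and

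$$\phi_{j,i}(a')/\phi_{j,i}(a)\ne\phi_{j',i}(a')/\phi_{j',i}(a).$$

Let $d_i(j,j')$ be the probability that an independent random pair does so, and let $d_L=\sum_{i\in L}d_i$. For $c\subseteq[s]$, let $\pi_c$ be the projection of $\mathbb F^s$ that sets the entries outside $c$ to zero. We write $\langle\cdot,\cdot\rangle$ for the standard bilinear form.

**Lemma 12.** *Let $[s]$ be partitioned into clusters. Suppose $d_{[n]}(j,j')\ge\Lambda\ge4s^4$ whenever $j$ and $j'$ are in different clusters. Then for all $\alpha\in\mathbb F^s$ and $\kappa>0$,*

$$\Pr\big[\langle\alpha,\pi_c\Phi_{[n]}(x)\rangle\ne0\text{ for some cluster }c\big]\le\kappa\Pr\big[\langle\alpha,\Phi_{[n]}(x)\rangle\ne0\big]+\frac{s^2}{\kappa}+s^2e^{-\Lambda/8}.$$

*Proof.* Generate $x$ by drawing independent points $x^0,x^1$ and choosing each $x_i$ from $x_i^0,x_i^1$ with a fair coin. By a Chernoff bound, except with probability $s^2e^{-\Lambda/8}$, any two indices in different clusters are separated by $(x_i^0,x_i^1)$ for at least $2s^4$ coordinates $i$. Fix such $x^0,x^1$. It suffices to prove the inequality, without its last term, over the coins.

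Choose greedily disjoint sets $A_1,\dots,A_{s^2+1}$, each consisting of at most $s^2$ separating coordinates, so that each set separates every two indices in different clusters. Let $L_t=A_1\cup\dots\cup A_t$, with $L_0=\emptyset$.

*The potential.* Put $\nu(d)=2sd-d^2$. On $\{0,\dots,s\}$ this function increases by at least $1$ at each step, and $\nu(d+e)+\nu(d-e)=2\nu(d)-2e^2$. For $L\subseteq L_{s^2+1}$ and a subspace $W\subseteq\mathbb F^s$, define

$$\mathrm{cost}_L(W)=\nu(\dim W)+\kappa\Pr[\Phi_L(x)\notin W],\qquad\Psi(L)=\min_W\mathrm{cost}_L(W).$$

The cost takes finitely many values, so the minimum exists. Taking $W=\mathbb F^s$ shows that $0\le\Psi(L)\le s^2$.

Let $W$ attain $\Psi(L)$ and let $i\in L$. The diagonal matrices $\Delta_0,\Delta_1$ with diagonals $\Phi_i(x_i^0),\Phi_i(x_i^1)$ are invertible. With $W_0=\Delta_0^{-1}W$ and $W_1=\Delta_1^{-1}W$,

$$\Psi(L)=\tfrac12\mathrm{cost}_{L\setminus i}(W_0)+\tfrac12\mathrm{cost}_{L\setminus i}(W_1)\ge\Psi(L\setminus i).$$

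So $\Psi$ is monotone. Now suppose $W_0\ne W_1$, and replace this pair by $W_0\cap W_1$ and $W_0+W_1$. The sum of the two probability terms does not increase. The sum of the two $\nu$ terms falls by at least $2$, because $W_0$ and $W_1$ have the same dimension. Hence $\Psi(L)\ge\Psi(L\setminus i)+1$ unless $W$ is invariant under $\Delta_1\Delta_0^{-1}$.

*A subspace that splits.* There is a $t$ with $\Psi(L_t)<\Psi(L_{t-1})+1$. Put $L=L_t$ and let $W$ attain $\Psi(L)$. By the previous paragraph, $W$ is invariant under the matrix $\Delta_1\Delta_0^{-1}$ of every $i\in A_t$, and so under every polynomial in these matrices.

These matrices separate the clusters. By interpolation, for each $j$ some polynomial $E_j$ in them has diagonal entry $1$ at $j$ and $0$ outside the cluster of $j$. Then $\pi_c=I-\prod_{j\in c}(I-E_j)$. Thus $\pi_cW\subseteq W$ for every cluster $c$. Also $\Pr[\Phi_L(x)\notin W]\le s^2/\kappa$, since $\Psi(L)\le s^2$.

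*Conclusion.* Fix $x_{\bar L}$ and let $W'=\{v:\langle\alpha,v\circ\Phi_{\bar L}(x)\rangle=0\}$, where $\circ$ is the entrywise product. By Markov's inequality, except with probability $\kappa\Pr[\langle\alpha,\Phi_{[n]}(x)\rangle\ne0]$ over $x_{\bar L}$, we have $\Pr_{x_L}[\Phi_L(x)\notin W']<1/\kappa$.

In that case $W\subseteq W'$, since otherwise $W\cap W'$ would cost less than $W$. So whenever $\Phi_L(x)\in W$, each $\pi_c\Phi_L(x)$ lies in $W'$. This says that $\langle\alpha,\pi_c\Phi_{[n]}(x)\rangle=0$ for every $c$. ∎

## C. Proof of Theorem 8

Write $f=\sum_j\phi_j$ and use the notation of Appendix B. Recall that $s\le T$, $k=T^{16}$, $m=T^{44}$, and that $T$ is large.

### C.1. Step 1: Removing rare summands.

Obtain $f'$ by deleting each summand that is nonzero with probability less than $e^{-T}$. Call $x$ *affected* if $f$ and $f'$ differ at $x$ or at one of the $km$ points queried for its views. The expected measure of affected points is at most $(km+1)se^{-T}\le T^{-2}$. So this measure is at most $1/T$, except with probability $1/T$ over the seed.

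At an unaffected point, $f$ and $f'$ give the same candidate values under any advice. It therefore suffices to prove the theorem for $f'$, with failure probability $5/T$ and with distances $1/T$ and $3/T$.

For a deleted index $j$ we take $P_{j,b}=0$, so that $h_j=0$, and we make column $j$ of every matrix $Q$ zero. We may then ignore deleted indices and write $f$ for $f'$. Each remaining summand satisfies $\prod_i\Pr[\phi_{j,i}\neq0]\ge e^{-T}$. Hence

$$\sum_i\Pr_a[\Phi_i(a)\text{ has a zero entry}]\le sT.\tag{3}$$

### C.2. Step 2: Clusters and the partition.

Join $j$ and $j'$ if $d_{[n]}(j,j')\le T^5$. The *clusters* are the connected components of this graph. For a cluster $c$ let $f_c=\sum_{j\in c}\phi_j$.

Fix a cluster $c$ and a spanning tree of it, and draw $a,a'\in\Omega_i$ independently. The vector $\pi_c\Phi_i(a)$ is a multiple of $\pi_c\Phi_i(a')$ unless $\Phi_i(a)$ or $\Phi_i(a')$ has a zero entry, or the pair separates the ends of a tree edge.

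Fix the $a'$ for which proportionality is most likely, and put $v_i=\pi_c\Phi_i(a')$. Call $a$ *ordinary* if $\pi_c\Phi_i(a)=\psi_i(a)v_i$ for some scalar $\psi_i(a)$. Otherwise call it *exceptional* and set $\psi_i(a)=0$. Let $w_i$ be the probability that $a$ is exceptional. By (3),

$$\sum_iw_i\le2sT+(s-1)T^5\le T^6.$$

The quantities $v_i,\psi_i,w_i$ depend on $c$. For a block $B$ let $\sigma_c(B)=\sum w_iw_{i'}$, summed over ordered pairs of distinct elements of $B$.

Except with probability $2/T$, the partition has both of the following properties.

**(P1)** $\sum_b\sigma_c(B_b)\le T^{-2}$ for every cluster $c$.

**(P2)** $d_{\bar B_b}(j,j')\ge T^5/2$ for every $b$ and all $j,j'$ in different clusters.

For (P1), the expectation of $\sum_c\sum_b\sigma_c(B_b)$ is at most $sT^{12}/k\le T^{-3}$, and Markov's inequality applies.

For (P2), fix $j,j'$ and let $d=d_{[n]}(j,j')>T^5$. Since $d_i\le1$, we have $\mathbb E\sum_bd_{B_b}(j,j')^2\le d+d^2/k$. So some block has $d_{B_b}(j,j')>d/2$ with probability at most $4/d+4/k\le8T^{-5}$. A union bound over pairs gives failure probability at most $1/T$.

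Fix a partition satisfying (P1) and (P2).

### C.3. Step 3: Isolating a cluster.

Fix a block $B=B_b$. Let $K$ be the span of $\Phi_{\bar B}(u^1),\dots,\Phi_{\bar B}(u^m)$, and let $\xi=\Pr_u[\Phi_{\bar B}(u)\notin K]$. Among $m+1$ vectors in $\mathbb F^s$, at most $s$ lie outside the span of the others. By symmetry, $\mathbb E[\xi]\le s/m$.

Call $u$ *good for $b$* if $\pi_c\Phi_{\bar B}(u)\in K$ for every cluster $c$. Let $\beta_b$ be the probability that $u$ is not good for $b$.

Take a basis of $K^\perp$. Each of its at most $s$ elements $\alpha$ satisfies $\Pr_u[\langle\alpha,\Phi_{\bar B}(u)\rangle\ne0]\le\xi$. By (P2) we may apply Lemma 12 to each of them on the coordinates $\bar B$, with $\kappa=\sqrt m$. This gives

$$\beta_b\le s\big(\sqrt m\,\xi+s^2/\sqrt m+s^2e^{-T^5/16}\big),$$

so $\mathbb E[\beta_b]\le3T^{-19}$. Except with probability $3/T$ over $u^1,\dots,u^m$, therefore,

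$$\sum_b\beta_b\le T^{-2}.\tag{4}$$

Fix a seed satisfying (4). If $u$ is good for $b$, write $\pi_c\Phi_{\bar B}(u)=\sum_la_l\Phi_{\bar B}(u^l)$. Pairing with $\Phi_B(x)$ gives

$$f_c(x_B\sqcup u_{\bar B})=\sum_la_l\,D_b(x)_l\qquad\text{for every }x.\tag{5}$$

### C.4. Step 4: Choosing the advice.

Fix a cluster $c$. All $j\in c$ will use the same matrices $P_b,Q_b$. Put

$$Y_b(x)=\pi_c\Phi_{B_b}(x),\qquad Z_b(x)=\mathrm{Dec}(Q_b,P_bD_b(x)).$$

Both depend only on $x_{B_b}$. We replace $Y_b$ by $Z_b$ one block at a time. Let

$$e_b=\Pr_x\Big[f_c(x)\ne\sum_{j\in c}\ \prod_{b'\le b}Z_{b'}(x)_j\prod_{b'>b}Y_{b'}(x)_j\Big].$$

Then $e_0=0$. Suppose the matrices for the blocks before $B=B_b$ have been chosen. Define $\gamma(u)\in\mathbb F^s$ to be zero outside $c$, with

$$\gamma(u)_j=\prod_{b'<b}Z_{b'}(u)_j\prod_{b'>b}Y_{b'}(u)_j\qquad(j\in c).$$

Let $F(x,u)=f_c(x_B\sqcup u_{\bar B})$ if $u$ is good for $b$, and $F(x,u)=0$ otherwise. For $y\in\mathbb F^s$ put

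$$\mathrm{err}_x(y)=\Pr_u[\langle\gamma(u),y\rangle\ne F(x,u)].$$

Whatever matrices we choose for block $b$,

$$\mathbb E_x[\mathrm{err}_x(Y_b(x))]\le e_{b-1}+\beta_b,\qquad e_b\le\mathbb E_x[\mathrm{err}_x(Z_b(x))]+\beta_b.\tag{6}$$

Draw auxiliary independent points $\tilde u^1,\dots,\tilde u^m$. Let row $l$ of $Q_b$ be $\gamma(\tilde u^l)$. Choose row $l$ of $P_b$ so that $(P_bD_b(x))_l=F(x,\tilde u^l)$ for all $x$. This is possible by (5) when $\tilde u^l$ is good, and with a zero row otherwise. For each $x$, the vector $Z_b(x)$ then minimizes the empirical version of $\mathrm{err}_x$ on the auxiliary sample.

Fix $x$. By Fact 1, the events that define $\mathrm{err}_x(y)$, for $y\in\mathbb F^s$, have at most $(2m+1)^s$ traces on $2m$ points. By Fact 2, except with probability $T^{-19}$, all their frequencies are within $T^{-19}$ of their probabilities. So $\mathrm{err}_x(Z_b(x))-\mathrm{err}_x(Y_b(x))$ has expectation at most $3T^{-19}$ over the auxiliary sample.

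Average over $x$ and fix a sample that does at least as well as the expectation. By (6),

$$e_b\le e_{b-1}+2\beta_b+3T^{-19}.$$

With (4) this gives $e_k\le2T^{-2}+3T^{-3}\le3T^{-2}$. Thus $\sum_{j\in c}h_j$ is $3T^{-2}$-close to $f_c$. There are at most $T$ clusters, so $\sum_jh_j$ is $(3/T)$-close to $f$.

### C.5. Step 5: The candidates are close to products.

Fix $j\in c$ and a block $B=B_b$. Each $F(x,\tilde u^l)$ is a linear function of $Y_b(x)$, and $\mathrm{Dec}$ is homogeneous. Hence $Z_b(x)_j=H(Y_b(x))$ for a function $H:\mathbb F^s\to\mathbb F$ with $H(\lambda y)=\lambda H(y)$.

For $I\subseteq B$, let $v_I$ be the entrywise product of the $v_i$ with $i\in I$, and let $v_\emptyset$ be the indicator vector of $c$. Put

$$\tau_B=H(v_B),\qquad r_i(a)=H(v_{B\setminus i}\circ\Phi_i(a))\quad(i\in B).$$

If $a$ is ordinary, then $r_i(a)=\tau_B\psi_i(a)$. If $x$ is ordinary at every coordinate of $B\setminus i$, then

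$$Z_b(x)_j=r_i(x_i)\prod_{i'\in B\setminus i}\psi_{i'}(x_{i'}).\tag{7}$$

Write $w(B)=\sum_{i\in B}w_i$. There are three kinds of block.

*Blocks with $w(B)>1/T$.* Let $i\in B$ have the largest weight. Then $\sigma_c(B)\ge w(B)\,w(B\setminus i)$. So the product formula (7) holds except with probability $w(B\setminus i)\le T\sigma_c(B)$.

*Blocks with $w(B)\le1/T$ and $\tau_B\ne0$.* By (7),

$$Z_b(x)_j=\tau_B\prod_{i\in B}\big(r_i(x_i)/\tau_B\big)$$

whenever at most one coordinate in $B$ is exceptional. This product formula fails with probability at most $\sigma_c(B)$.

*Blocks with $w(B)\le1/T$ and $\tau_B=0$.* Here $Z_b(x)_j=0$ unless some coordinate in $B$ is exceptional.

If there is a block of the third kind, then $h_j$ is $(1/T)$-close to the zero function. Otherwise $h_j$ agrees with a product function except with probability $T\sum_b\sigma_c(B_b)$, which is at most $1/T$ by (P1). This proves Theorem 8. ∎

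## D. Proof of Theorem 9

**Lemma 13.** *Fix any function $f$, a seed, and $N\ge2$ triples. As the advice varies, the set of triples on which it fails takes at most $N^{\mathrm{poly}(T)}$ values.*

*Proof.* Advice consists of $skm(m+s)=\mathrm{poly}(T)$ field elements, which we regard as variables. Consider the augmented matrices $[\,Q_{j,b}\mid P_{j,b}D_b(x)\,]$, for all $j,b$ and the $4N$ points $x$ arising from the triples. Together they have at most $4Nsk\,2^{m+s+1}$ minors, each of degree at most $s+1$ in the advice. By Fact 1 these minors have $N^{\mathrm{poly}(T)}$ zero-patterns.

Fix one pattern. It determines the rank of every submatrix, and hence the set $I$ and the pivots in Definition 6. It also determines a set of rows of $I$ on which the pivot columns form a nonsingular square matrix. By Cramer's rule, each decoded entry is either zero or, up to sign, a fixed ratio of two minors with nonzero denominator.

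After clearing denominators, each of the $(s+1)N$ equations checked by the algorithm is the vanishing of a polynomial of degree $\mathrm{poly}(T)$. Fact 1 again gives $N^{\mathrm{poly}(T)}$ possibilities. Multiplying the two counts proves the lemma. ∎

By Lemma 13 and Fact 2, some $N=\mathrm{poly}(T)$ has the following property. For every $f$ and every seed, with probability at least $9/10$ over the triples, the failure frequency of every choice of advice is within $\eta/4$ of its failure probability. The algorithm makes $N(4km+1)=\mathrm{poly}(s/\epsilon)$ queries, all chosen in advance.

*Completeness.* Let $f$ have rank at most $s$. Each of the four points arising from a triple is distributed according to the product measure. The advice of Theorem 8 therefore fails with probability at most $4/T+8s/T\le\eta/4$. The algorithm accepts with probability at least $9/10-6/T\ge2/3$.

*Soundness.* Suppose the frequencies are accurate and the algorithm accepts. Then some advice fails with probability at most $\eta$. So $f$ is $\eta$-close to $\sum_jh_j$. By Lemma 5, each $h_j$ is $14\eta^{1/3}$-close to a product function. The distance from $f$ to rank at most $s$ is thus at most $\eta+14s\eta^{1/3}\le\epsilon$. Hence an $\epsilon$-far function is accepted with probability at most $1/10$. ∎

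## E. Proof of Theorem 10

Call a round *productive* if $\operatorname{rank}\mathcal H(UX)>\operatorname{rank}\mathcal H(U)$. In such a round, a maximal nonsingular submatrix of $\mathcal H(U)$ extends, by one row and one column of $\mathcal H(UX)$, to a larger nonsingular matrix. So Step 2(c) can be carried out by Gaussian elimination. It is carried out at most $s$ times, and thus $|U|\le2s+1$. Each round makes $O(s^2)$ queries, which gives the stated complexity. An $s$-sparse polynomial is never rejected.

**Lemma 14.** *Suppose $\mathbf 1\in U$, the matrix $\mathcal H(U)$ has rank $r\le s$, and a round starting from $U$ is productive with probability at most $\eta$. Then $f$ is $O(s^{5/3}\eta^{1/6})$-close to an $r$-sparse polynomial.*

The theorem follows from this lemma. For a small enough constant $c$, the distance in the lemma is at most $\epsilon$. So if $f$ is $\epsilon$-far, each round is productive with probability greater than $\eta$, whatever the history. The algorithm rejects by its $(s+1)$-st productive round. By Markov's inequality this happens within the allotted rounds with probability at least $2/3$.

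*Proof of Lemma 14.* If $r=0$, then $f(zw)=0$ in every unproductive round, so $f$ is $\eta$-close to zero. Assume $r\ge1$ and put $\xi=s^2\sqrt\eta$. We may assume that $\xi$ is below a small absolute constant, since otherwise the claim is trivial.

*Step 1: An approximate representation.* Choose $u_1,\dots,u_r,v_1,\dots,v_r\in U$ such that $H=(f(u_iv_j))_{i,j}$ is nonsingular. Define

$$H_x=(f(u_ixv_j))_{i,j},\qquad M(x)=H_xH^{-1}.$$

Let $R(a)$ be the row vector $(f(av_j))_j$, and let $C(b)$ be the column vector $(f(u_ib))_i$. In an unproductive round the Schur complement of $H$ in $\mathcal H(UX)$ vanishes. That is,

$$f(ab)=R(a)H^{-1}C(b)\qquad(a,b\in UX).$$

Let $x,y\in X$. Taking $a=u_ix$ and $b=yv_j$ gives $M(xy)=M(x)M(y)$. Taking $a=\mathbf 1$ and $b=xv_j$ gives $R(x)=R(\mathbf 1)H^{-1}H_x$. Taking $a=x$ and $b=\mathbf 1$ then gives $f(x)=\ell(M(x))$, where $\ell$ is the linear functional $\ell(A)=R(\mathbf 1)H^{-1}A\,C(\mathbf 1)$.

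Since $M(\mathbf 1)=I$ and $z^2=z$, all of the following hold with probability at least $1-\eta$:

- (i) $M(w)$ is invertible, and $M(ww')=M(w)M(w')$;
- (ii) $M(z)^2=M(z)$, and $M(zz')=M(z)M(z')=M(z')M(z)$;
- (iii) $M(zw)=M(z)M(w)=M(w)M(z)$, and $f(zw)=\ell(M(zw))$.

*Step 2: A common eigenbasis.* Apply Fact 3 to $M$ on $(\mathbb F^*)^n$, with singular values replaced by $I$. By (i), there is a homomorphism $\rho:(\mathbb F^*)^n\to GL_r(\mathbb F)$ such that $M(w)=\rho(w)$ except with probability $O(\eta)$.

For fixed $z$, the $w$ for which $\rho(w)$ commutes with $M(z)$ form a subgroup. A proper subgroup has measure at most $1/2$. So by (ii) and (iii), except with probability $O(\eta)$ over $z$, the matrix $M(z)$ is idempotent and commutes with every $\rho(w)$.

Let $Z_0$ consist of those such $z$ for which $M(z)$ also commutes with $M(z')$ with probability at least $1-\sqrt\eta$ over $z'$. By (ii), $\Pr[z\notin Z_0]=O(\sqrt\eta)$. Choose at most $r^2$ elements of $Z_0$ whose matrices span $\{M(z):z\in Z_0\}$. Let $Z\subseteq Z_0$ consist of the points whose matrices commute with all the chosen ones. Then $\Pr[z\notin Z]=O(\xi)$.

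The matrices $M(z)$ for $z\in Z$, together with all the $\rho(w)$, commute pairwise. Each satisfies $A^q=A$, and the polynomial $t^q-t$ splits into distinct linear factors over $\mathbb F$. So they are simultaneously diagonalizable over $\mathbb F$.

Fix a common eigenbasis. For every $x\in\mathbb F^n$, let $\lambda_j(x)$ be the $j$-th diagonal entry of $M(x)$ in this basis. Let $\chi_j(w)$ be that of $\rho(w)$. There are constants $c_j$ such that, except with probability $O(\xi)$,

$$f(zw)=\sum_{j\le r}c_j\lambda_j(zw),\tag{8}$$

and, for every $j$,

$$\lambda_j(z)\in\{0,1\},\qquad\lambda_j(z)\lambda_j(z')=\lambda_j(zz'),\qquad\lambda_j(zw)=\lambda_j(z)\chi_j(w).\tag{9}$$

By (8), it remains to show that each $\lambda=\lambda_j$ is $O(\xi^{1/3})$-close to zero or to a monomial.

*Step 3: The zero coordinates.* Let $\mu=\Pr_z[\lambda(z)\ne0]$, and let $C_0$ be a large constant. If $\mu\le C_0\xi^{1/3}$, then by (9) $\lambda$ is $O(\xi^{1/3})$-close to zero on $\mathbb F^n$. So assume $\mu>C_0\xi^{1/3}$.

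Swapping coordinates between $z$ and $z'$ preserves both their joint distribution and the product $zz'$. By (9), the restriction of $\lambda$ to the biased cube $\{0,1\}^n$ fails the product test with probability $O(\xi)$. By Lemma 5 it is $O(\xi/\mu)$-close to a product function.

Let $p$ be the indicator of that function's support, which is a conjunction of literals. By the first part of (9), $\lambda$ is $O(\xi/\mu)$-close to $p$ on the cube. In particular $\Pr[p(z)=1]\ge\mu/2$. Call a pair $(z,z')$ *bad* if $p(z)p(z')\ne\lambda(zz')$. Bad pairs have probability $O(\xi/\mu)$.

Suppose $p$ requires $z_i=0$ for some $i$. Given a pair with $p(z)=p(z')=1$, change $z'_i$ to $1$. This leaves $zz'$ unchanged and makes $p(z')=0$, so the old pair or the new pair is bad. The change is injective, and it does not decrease probability because $q\ge2$. Thus $\mu^2/4=O(\xi/\mu)$, which is impossible for large $C_0$. Hence $p(z)=\prod_{i\in A}z_i$ for some set $A$.

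*Step 4: The monomial.* Since $\chi_j$ is a homomorphism from $(\mathbb F^*)^n$ to $\mathbb F^*$, we have $\chi_j(w)=\prod_{i\in S}w_i^{e_i}$ for some set $S$ and exponents $0<e_i<q-1$. By (9) and Step 3,

$$\lambda(zw)=p(z)\chi_j(w)\tag{10}$$

except with probability $O(\xi^{1/3})$. At $x=zw$, the right side equals the monomial

$$\prod_{i\in S}x_i^{e_i}\prod_{i\in A\setminus S}x_i^{q-1},$$

unless $p(z)=1$ and $z_i=0$ for some $i\in S$.

That last event is determined by $x$. Condition on any $x$ in it. The coordinate $w_i$ is still uniform in $\mathbb F^*$ and independent of the other coordinates of $w$. So $\chi_j(w)$ differs from the fixed value $\lambda(x)$ with probability at least $1/2$. By (10), the event has probability $O(\xi^{1/3})$. Hence $\lambda$ is $O(\xi^{1/3})$-close to the monomial.

Summing over $j$ in (8), $f$ is within $O(s\xi^{1/3})=O(s^{5/3}\eta^{1/6})$ of an $r$-sparse polynomial. ∎
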